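# Scheduling One Machine with a Single Kernel: Polynomial for Two Processing Times, Strongly NP-Hard for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In problem $1|r_j,q_j|C_{\max}$, the makespan of a greedy schedule is attained in a kernel of urgent jobs, which less urgent emerging jobs may delay. Vakhania's variable parameter analysis charges the exponential part of the running time to the emerging jobs. We ask whether it can be charged to the kernels instead. Let $\tau$ be the largest number of near-critical job sets with pairwise disjoint time windows. With two distinct processing times, we solve the problem in time $n^{O(\tau)}$. With three, it is strongly NP-hard already for $\tau=1$, even if one job is released later and is more urgent than all the others. On these instances it is W[$t$]-hard for every $t$ in the largest processing time $p_{\max}$, and the Exponential Time Hypothesis excludes time $f(p_{\max})n^{o(p_{\max})}$. This exponent is optimal up to a constant factor for $\tau=1$. With unrestricted processing times and $\tau=1$, additive error $(1/2-\varepsilon)p_{\max}$ is NP-hard to achieve. The dichotomy between two and three processing times also holds for two identical machines with machine-dependent release times.

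## 1 Introduction

An instance of an NP-hard problem is often hard only because of a few of its objects. Variable parameter analysis, proposed by Vakhania [15], aims to detect these objects and restrict enumeration to them. For scheduling one machine, it distinguishes *kernels*, which are groups of urgent jobs, from *emerging jobs*, which must be distributed between the kernels. The parameter in [15] is the number of emerging jobs.

The number of kernels is the natural complementary parameter. With one kernel, each emerging job simply goes before it or after it. This looks like a knapsack problem, so one may expect a pseudo-polynomial algorithm. We show that none exists unless P = NP, and we determine how many distinct processing times it takes for the difficulty to appear.

### 1.1 Scheduling problem

We are given $n\ge2$ jobs. Job $j$ has an integer release time $r_j\ge0$, processing time (or *length*) $p_j\ge1$, and delivery time $q_j\ge0$. A schedule processes the jobs one at a time, without preemption, starting $j$ at some time $t_j\ge r_j$. The *full completion time* of $j$ is $C_j=t_j+p_j+q_j$. Problem $1|r_j,q_j|C_{\max}$ asks for the minimum makespan $OPT=\min\max_jC_j$. It is equivalent to minimizing the maximum lateness.

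For a nonempty job set $K$, let $r(K)$ and $q(K)$ be its smallest release and delivery times, and let $p(K)$ be its total length. Then
$$h(K)=r(K)+p(K)+q(K)\le OPT.$$
We call $K$ a *potential kernel* if $h(K)>OPT-p_{\max}$. The *window* of $K$ is the interval $[r(K),\,OPT-q(K)-1]$. The *kernel number* $\tau$ is the largest number of potential kernels with pairwise disjoint windows. Equivalently, it is the least number of integer points that meet all these windows.

The kernels of the greedy schedule are potential kernels (Property 1). The number $\tau$ is at most the number of distinct release times, and its expectation is at most 4 when release and delivery times are independent and uniform on a common range (Section 6).

Following Erschler et al. [5], we call an instance a *pyramid* if it has a job $0$ with $r_j<r_0$ and $q_j<q_0$ for all $j\ne0$. Thus every other job can act as an emerging job for the kernel $\{0\}$. All windows of a pyramid contain $r_0$, so $\tau=1$.

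### 1.2 Earlier results related to the scheduling problem

The problem is strongly NP-hard [6] and has polynomial-time approximation schemes [8]. It is polynomially solvable for equal lengths [7] and for lengths $\{1,p\}$ [14]. Elffers and de Weerdt [4] proved NP-hardness for every fixed pair of non-unit lengths. The reductions in [4, 6] use an unbounded number of disjoint tight windows.

Pyramids are weakly NP-hard by the classical reduction from Partition [11]. To our knowledge, no stronger hardness result was known for them.

The closest positive results are due to Kaul, Mnich and Molter [10], and hold for the more general weighted number of tardy jobs. They give a pseudo-polynomial algorithm for a fixed number of release times. For unit weights, they also obtain fixed-parameter tractability in the number of release times plus the number of lengths. Theorem 1.2 shows that neither result survives when the number of release times is replaced by $\tau$, unless P = NP.

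### 1.3 Our contributions

Running times count arithmetic operations. ETH denotes the Exponential Time Hypothesis.

**Theorem 1.1 (Two Processing Times).** Instances with at most two distinct processing times can be solved in time $n^{O(\tau)}$.

**Theorem 1.2 (Three Processing Times).** On pyramids with three distinct processing times, the problem

1. is strongly NP-hard;
2. is W[$t$]-hard for every $t$ when parameterized by $p_{\max}$;
3. has no $f(p_{\max})\,n^{o(p_{\max})}$-time algorithm for any computable $f$, unless ETH fails.

The exponent in (3) is optimal up to a constant factor: all instances with $\tau=1$ can be solved in time $n^{O(p_{\max})}$.

**Theorem 1.3 (Additive Approximation).** Fix $0<\varepsilon<1/2$. On pyramids with unrestricted processing times, no polynomial-time algorithm always finds a schedule of makespan at most $OPT+(1/2-\varepsilon)p_{\max}$, unless P = NP. This holds even for unary input.

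For comparison, the greedy schedule has error less than $p_{\max}$. Corollary 1 transfers the dichotomy to two machines.

The reduction for Theorem 1.2 starts from the counter machines of Bodlaender, Groenland, Nederlof and Swennenhuis [1]. Encoding a binary choice by a pair of jobs is a familiar device, used for instance in [4]. There, separate tight windows keep the gadgets apart. Here they are kept apart by the residue of the processed load modulo one job length. Theorem 1.1 uses monotone two-variable inequalities, as studied by Hochbaum and Naor [9]. We do not use the algorithms of [15].

Section 2 contains preliminaries. Sections 3–5 prove the three theorems, Section 6 treats random instances, and Section 7 concludes.

## 2 Preliminaries

The *LDT-heuristic* starts, whenever the machine is free, a released job with the largest delivery time. The following property is classical [2, 13].

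**Property 1.** Let $o$ be a job in an LDT-schedule. Let $K$ be the longest sequence of consecutive jobs that ends with $o$, has no idle time, and has all delivery times at least $q_o$. Then one of the following holds:

- $K$ starts at time $r(K)$, and $C_o=h(K)$.
- $K$ is immediately preceded by a job $l$ with $q_l<q_o$ that starts before $r(K)$, and $C_o\le h(K)+p_l-1$.

*Proof.* If no job immediately precedes $K$, then no job of $K$ was released before $K$ starts. Otherwise, the preceding job $l$ has $q_l<q_o$ by maximality. Hence no job of $K$ was available when $l$ started. □

If $o$ attains the makespan, then $K$ is a kernel and $l$ is its delaying emerging job. It follows that $K$ is a potential kernel and that the makespan is less than $OPT+p_{\max}$.

### 2.1 The splitting problem

A *splitting instance* consists of a set $W$ of items with positive integer lengths and two linear orders $A$ and $B$ on $W$. Some nonempty $A$-prefixes carry an integer upper bound, and some nonempty $B$-prefixes carry an integer lower bound. The whole set $W$ carries both.

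For a set $X\subseteq W$ of *selected* items, write $x(Y)=p(X\cap Y)$. Let $\alpha(X)\ge0$ be the largest amount by which $x(Y)$ exceeds an upper bound. Let $\beta(X)\ge0$ be the largest amount by which it falls short of a lower bound. The set $X$ is *feasible* if both are zero.

The instance is *proper* if every upper bound is positive and every lower bound is less than the total length of its prefix.

**Lemma 1.** From a proper splitting instance one can construct, in polynomial time, a pyramid with the same set of lengths and a number $T_0$ such that
$$OPT=T_0+\min_X\,\bigl(\alpha(X)+\beta(X)\bigr).$$

*Proof.* Let $a(j)$ be the least upper bound of an $A$-prefix containing $j$. Let $b(j)$ be the least value of $p(Y)-b_Y$ over the $B$-prefixes $Y\ni j$ carrying a lower bound $b_Y$. These numbers are positive. Let $M$ be the largest of them, and put
$$r_j=M-a(j),\qquad q_j=M-b(j).$$
Add a job $0$ with $r_0=q_0=M$ whose length is that of a shortest item. Set $T_0=2M+p_0$.

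Take any schedule, and let $X$ be the set of jobs before job $0$. In an $A$-prefix $Y$ with bound $a_Y$, all release times are at least $M-a_Y$. Hence job $0$ starts no earlier than $M+\alpha(X)$. In a $B$-prefix $Y$ with bound $b_Y$, all delivery times are at least $M-p(Y)+b_Y$, and jobs of total length $p(Y)-x(Y)$ follow job $0$. Hence the makespan exceeds the time at which job $0$ leaves the machine by at least $M+\beta(X)$.

Conversely, given $X$, process it in reverse $A$-order so that it ends at $M+\alpha(X)$. Then process job $0$, and then $W\setminus X$ in $B$-order.

If $j\in X$ and $Y$ attains $a(j)$, then $j$ starts no earlier than $M+\alpha(X)-x(Y)\ge r_j$. If $j\notin X$ and $Y$ attains $b(j)$, then $j$ leaves the machine at most $p(Y)-x(Y)\le b(j)+\beta(X)$ time units after job $0$. So the makespan is at most $T_0+\alpha(X)+\beta(X)$. □

**Example.** Partition is the splitting instance in which only $W$ is bounded, from both sides, by $p(W)/2$. More generally, if $A=B$, a dynamic program need only remember the selected length of the current prefix. It then runs in pseudo-polynomial time. The hardness results below come from the disagreement between the two orders.

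## 3 Exact algorithm for two processing times

Fix an integer $T\ge OPT-1$ and give job $j$ the deadline $d_j=T-q_j$. We decide whether all deadlines can be met.

### 3.1 Cutting the scheduling horizon

This subsection holds for arbitrary lengths.

Call $K$ *critical* if $h(K)+p_{\max}-1>T$. Compute a smallest set $\Theta$ of integers meeting $[r(K),T-q(K)]$ for every critical $K$. This takes polynomial time, since it suffices to consider sets of the form $\{j:r_j\ge r,\ q_j\ge q\}$. Every critical set is a potential kernel, and this interval contains its window. Hence $|\Theta|\le\tau$.

For each $\theta\in\Theta$, guess the job $j$ with $t_j<\theta<t_j+p_j$, if there is one, together with $t_j$. Discard guesses that violate a release time or deadline, or that make jobs overlap.

Remove the guessed execution intervals from $[\min r_j,\max d_j]$, and cut what remains at the points of $\Theta$. This leaves *segments* $[s_g,e_g]$ of positive length, numbered $g=1,\dots,t$ from left to right, where $t\le\tau+1$. No segment has a point of $\Theta$ in its interior. Each remaining job must be processed within one segment.

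Job $j$ is *eligible* for segment $g$ if $r_j<e_g$ and $d_j>s_g$.

**Lemma 2.** A set $X$ of jobs eligible for a segment $[s,e]$ can be scheduled in it, respecting release times and deadlines, if and only if

- (G0) $p(X)\le e-s$;
- (G1) $p(\{j\in X:r_j\ge r\})\le e-r$ for every release time $r\in(s,e)$;
- (G2) $p(\{j\in X:d_j\le d\})\le d-s$ for every deadline $d\in(s,e)$.

*Proof.* Necessity is clear. For sufficiency, put $r'_j=\max(r_j,s)$ and $d'_j=\min(d_j,e)$, and apply the LDT-heuristic with these release times and delivery times $T-d'_j$. Take any job $o$, and let $K$ be as in Property 1.

Suppose that $r'(K)>s$ and $d'_o<e$. Then no parameter of a job in $K$ was changed, and $[r(K),T-q(K)]$ lies in $(s,e)$. So $K$ is not critical, and $C_o\le h(K)+p_{\max}-1\le T$.

Otherwise $r'(K)=s$ or $d'_o=e$, and a delaying job $l$ cannot exist. Job $o$ then leaves the machine at time $r'(K)+p(K)$. This is at most $d'_o$ by (G0), (G1) or (G2). □

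The eligible segments of a job $j$ form a range, from $\mathrm{first}(j)$ to $\mathrm{last}(j)$. If the range is empty, we discard the guess. If it is a single segment, $j$ is *fixed*. Otherwise $j$ is *movable*.

**Observation 1.** A movable job $j$ can contribute to (G1) only in segment $\mathrm{first}(j)$, and to (G2) only in segment $\mathrm{last}(j)$.

Indeed, $r_j\le s_g$ for $g>\mathrm{first}(j)$, and $d_j\ge e_g$ for $g<\mathrm{last}(j)$.

### 3.2 Distributing the movable jobs

Let the lengths be $\pi_1$ and $\pi_2$. For $c=1,2$, guess the number $n_{c,g}$ of movable jobs of length $\pi_c$ placed in segment $g$. Check (G0).

For every release time $r$ and deadline $d$ interior to a segment $g$, introduce variables $y_c(r),z_c(d)\in\{0,\dots,n\}$. They will bound the number of movable jobs of length $\pi_c$ in $g$ with $r_j\ge r$ and with $d_j\le d$, respectively. We impose
$$\begin{aligned}
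\pi_1y_1(r)+\pi_2y_2(r)&\le e_g-r-p(\{j\text{ fixed in }g:r_j\ge r\}),\\
\pi_1z_1(d)+\pi_2z_2(d)&\le d-s_g-p(\{j\text{ fixed in }g:d_j\le d\}).
\end{aligned}\tag{1}$$

It remains to express that the jobs can be assigned within these bounds. A *run* consists of indices $0\le a<b\le t+1$, an optional release time $r$ interior to segment $a$, and an optional deadline $d$ interior to segment $b$. The run *traps* a movable job $j$ if each segment $g$ eligible for $j$ satisfies one of the following:

- $a<g<b$;
- $g=a$, the time $r$ is present, and $r_j\ge r$;
- $g=b$, the time $d$ is present, and $d_j\le d$.

For each run and each $c$, omitting absent terms, we impose
$$y_c(r)+\sum_{a<g<b}n_{c,g}+z_c(d)\ \ge\ \#\{\text{trapped jobs of length }\pi_c\}.\tag{2}$$
There are polynomially many such inequalities.

**Lemma 3.** The movable jobs of length $\pi_c$ can be assigned to eligible segments within the upper bounds $n_{c,g}$, $y_c(r)$, $z_c(d)$ if and only if (2) holds for all runs. An assignment can then be found in polynomial time.

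*Proof.* Necessity is clear. For sufficiency, associate a *cell* with each bound. It consists of the jobs that would count against that bound if placed in its segment. By Observation 1, the cells of segment $g$ are a whole cell, with bound $n_{c,g}$, and two mutually disjoint chains of cells inside it.

Build a network with an arc of capacity 1 from the source to each job. For each eligible segment, join the job by an uncapacitated arc to the smallest cell containing it. Join each cell to the next larger cell, and each whole cell to the sink, with capacity equal to its bound. An integral flow that saturates all jobs is the required assignment.

Suppose there is no such flow. A minimum cut then gives a family $\mathcal C$ of cells whose total capacity is less than the number of *blocked* jobs. Here a job is blocked if it lies in a cell of $\mathcal C$ in each of its eligible segments. We may keep only the maximal cells of $\mathcal C$.

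Call $g$ *full* if its whole cell belongs to $\mathcal C$. The indices $0$ and $t+1$ are not full. Any two consecutive non-full indices $a<b$ define a run: take $r$ from the release cell of $\mathcal C$ in $a$, and $d$ from the deadline cell of $\mathcal C$ in $b$, where these exist. Together these runs use each cell of $\mathcal C$ once.

Let $j$ be blocked. By Observation 1, all segments strictly between $\mathrm{first}(j)$ and $\mathrm{last}(j)$ are full. So the last non-full index $a\le\mathrm{first}(j)$ and the first non-full index $b\ge\mathrm{last}(j)$ define one of our runs, and this run traps $j$. Summing (2) over the runs gives a contradiction. □

### 3.3 Soundness and time complexity

*Proof of Theorem 1.1.* By Lemmas 2 and 3, a guess extends to a schedule exactly when (1)–(2) has an integer solution.

Replace each variable $y_2(r)$ and each variable $z_1(d)$ by its complement to $n$. Every inequality now has the form
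$$\lambda\xi-\lambda'\xi'\ge\gamma,\qquad\lambda,\lambda'\ge0,$$
for variables $\xi,\xi'$. Such a system is monotone in the sense of [9], and can be solved as follows.

Start with all variables at zero. While some inequality is violated, increase its variable $\xi$ by one. Report infeasibility if $\lambda=0$ or if $\xi$ would exceed $n$. The current vector never exceeds a solution in any coordinate. Indeed, a solution with the same value of $\xi$ and no smaller value of $\xi'$ would violate the same inequality. So the procedure is correct, and it makes $O(n^2)$ increments.

We may restrict attention to left-justified schedules, in which every job starts at its release time or when its predecessor ends. Starting times then have the form $r_i+u\pi_1+v\pi_2$ with $0\le u,v\le n$. Thus there are $n^{O(\tau)}$ guesses in Section 3.1. There are at most $(n+1)^{2\tau+2}$ guesses in Section 3.2.

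Finally, start with an LDT-schedule and repeatedly test $T$ equal to the current makespan minus one, left-justifying each schedule found. All tested values satisfy $T\ge OPT-1$. Left-justified schedules have only $O(n^4)$ possible makespans, which bounds the number of tests. □

## 4 Three processing times

### 4.1 Counter machines

A *counter instance* has $k$ counters with values in $\{1,\dots,m\}$, where $m$ is given in unary, and a sequence of $R\ge1$ *checks*. A check consists of one or two conditions $(c,v)$ on distinct counters $c$. A vector $u$ *passes* it if $u(c)\ne v$ for at least one of its conditions. The instance is *accepting* if there are vectors $u_1\le\dots\le u_R$, ordered coordinatewise, such that $u_i$ passes check $i$.

Up to a shift of the values and deletion of vacuous checks, this is the problem Accepting NNCCM. It is XNLP-complete in the parameter $k$, and therefore W[$t$]-hard for every $t$ [1, Section 3.3 and Lemma 2.2].

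Clique reduces to it with the same $k$. Given a graph on $\{1,\dots,m\}$, list the checks $\{(c,v),(c',v')\}$ for all $c<c'$ and all equal or non-adjacent $v,v'$. Repeat this list $km$ times. A $k$-clique gives a constant accepting sequence. Conversely, an accepting sequence changes at most $k(m-1)$ times. It is therefore constant during one repetition, where its values form a clique.

### 4.2 The construction

Put
$$N=km,\qquad L=14k+3,\qquad D=NL+7k+2.$$
Identify $(c,v)$ with the position $z=(c-1)m+v\in\{1,\dots,N\}$.

**Items.** For $0\le i\le R$, the set $S_i$ contains a *short* item $s_i(z)$ of length 7 for each $z$. For $1\le i\le R$, the set $G_i$ contains a pair of *long* items $e_i(z),\ell_i(z)$ for each $z$.

In $G_i$ we *mark* the item $e_i(N)$. For each condition $(c,v)$ of check $i$, we also mark
$$\ell_i(c,v-1)\ \text{ if }v>1,\qquad e_i(c,v)\ \text{ if }v<m.$$
At most five items of $G_i$ are marked. Marked items have length $L+1$, and the other long items have length $L$.

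**Orders.** Each $S_i$ is listed by increasing $z$.

- Order $A$ starts with $S_0$. Then, for $i=1,\dots,R$ and within it $z=1,\dots,N$, it lists $s_i(z),e_i(z),\ell_i(z)$.
- Order $B$ lists $s_{i-1}(z),e_i(z),\ell_i(z)$ in the same succession, and ends with $S_R$.

Thus $B_i=\bigcup_{h=1}^i(S_{h-1}\cup G_h)$ is a $B$-prefix, and $A_i=B_i\cup S_i$ is an $A$-prefix. We have $B_0=\emptyset$ and $A_R=W$. Write $A[j]$ and $B[j]$ for the prefixes ending with item $j$.

**Bounds.** First, we require
$$x(A_i)\le iD+7k\ \ (0\le i\le R),\qquad x(B_i)\ge iD\ \ (1\le i\le R),\qquad x(W)\ge RD+7k.\tag{3}$$
For $1\le i\le R$ and $z<N$, we require
$$\begin{aligned}
x(A[\ell_i(z)])&\le(i-1)D+7k+zL+7k+2,\\
x(B[\ell_i(z)])&\ge(i-1)D+zL.
\end{aligned}\tag{4}$$
For $1\le i\le R$ and $z=(c,v)$ with $v<m$, we require
$$\begin{aligned}
x(A[e_i(z)])&\le(i-1)D+7k+zL+7(c-1)+2,\\
x(B[e_i(z)])&\ge(i-1)D+(z-1)L+7c.
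\end{aligned}\tag{5}$$
The instance is proper, because $p(S_{i-1}\cup G_i)\ge N(2L+7)>D$ and $c\le z$.

Informally, the selected short items of $S_i$ carry the counter values from check $i$ to check $i+1$. They meet $G_i$ in order $A$ and meet $G_{i+1}$ in order $B$.

### 4.3 Soundness

Call $X$ *balanced* if it contains exactly $k$ items of each $S_i$, and exactly $N$ items of each $G_i$, of which exactly two are marked.

**Lemma 4.** A set $X$ satisfies (3) if and only if it is balanced.

*Proof.* A balanced set satisfies (3) with equality. Conversely, assume (3), and put
$$o_i=x(B_i)-iD,\qquad\eta_i=k-|X\cap S_i|.$$
Then (3) gives
$$o_0=0,\qquad0\le o_i\le7\eta_i\le7k,\qquad o_R=7\eta_R.$$
Let $X$ contain $g_i$ items of $G_i$, of which $\mu_i\le5$ are marked. For $i\ge1$,
$$o_i=(o_{i-1}-7\eta_{i-1})+(\mu_i-2)+(g_i-N)L.\tag{6}$$
The first bracket lies in $[-7k,0]$ and the second in $[-2,3]$. Hence $(g_i-N)L\in[-3,14k+2]$, which forces $g_i=N$.

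Now (6) gives $o_i\le3$ for all $i$. Using (6) again, $0\le o_i\le6-7\eta_{i-1}$, so $\eta_{i-1}=0$. Also $7\eta_R=o_R\le3$, so $\eta_R=0$. Therefore all $o_i$ vanish, and (6) gives $\mu_i=2$. □

Let $f_i(z)$ be the number of selected items among $s_i(1),\dots,s_i(z)$.

**Lemma 5.** A balanced set $X$ satisfies (4) and (5) if and only if it contains exactly one item of each long pair and, for all $i\ge1$ and $z=(c,v)$ with $v<m$,
$$e_i(z)\in X\ \Rightarrow\ f_i(z)\le c-1,\qquad\ell_i(z)\in X\ \Rightarrow\ f_{i-1}(z)\ge c.\tag{7}$$

*Proof.* Let $j\in G_i$ have position $z$. Let $g$ be the number of selected items of $G_i$ up to and including $j$, and let $\mu\le2$ of them be marked. Since $X$ is balanced,
$$\begin{aligned}
x(A[j])&=(i-1)D+7k+gL+7f_i(z)+\mu,\\
x(B[j])&=(i-1)D+gL+7f_{i-1}(z)+\mu.
\end{aligned}$$
In each line, the last two terms sum to at most $7k+2<L$. So (4) says precisely that $g=z$ at $j=\ell_i(z)$. For $z=N$ this holds by balance. Thus (4) means that one item of each pair is selected.

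Assume this, and take $j=e_i(z)$. If $j$ is selected, then $g=z$. The second inequality of (5) holds automatically, and the first is equivalent to $f_i(z)\le c-1$. If $j$ is not selected, then $g=z-1$. The first inequality holds automatically, and the second is equivalent to $f_{i-1}(z)\ge c$. □

**Lemma 6.** The splitting instance has a feasible set if and only if the counter instance is accepting.

*Proof.* Let $u_1\le\dots\le u_R$ be accepting, and put $u_0=u_1$. Select the short items $s_i(c,u_i(c))$. For $v<m$, select $e_i(c,v)$ if $v<u_i(c)$, and $\ell_i(c,v)$ otherwise. Then (7) holds, because $u_{i-1}\le u_i$.

A condition $(c,v)$ of check $i$ contributes one selected marked item if $u_i(c)\ne v$, and none otherwise. So one or two marked items of $G_i$ have been selected. If there is only one, select $e_i(N)$. In all remaining pairs $(c,m)$, select $\ell_i(c,m)$. The resulting set is balanced, and it is feasible by Lemmas 4 and 5.

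Conversely, let $X$ be feasible. Call $u\in\{1,\dots,m\}$ a *switch* of counter $c$ in round $i$ if both of the following hold:

- $u=1$ or $e_i(c,u-1)\in X$;
- $u=m$ or $\ell_i(c,u)\in X$.

Since each pair has exactly one selected item, a switch exists. Moreover, for $v<m$, if $\ell_i(c,v)\in X$ there is a switch at most $v$, and if $e_i(c,v)\in X$ there is a switch greater than $v$.

Two marked items of $G_i$ are selected, so one of them comes from a condition $(c,v)$ of check $i$. Hence counter $c$ has a switch different from $v$. Let $u_i(c)$ be this switch, and choose arbitrary switches for the other counters. Then $u_i$ passes check $i$.

Suppose that $u'=u_{i+1}(c)<u_i(c)=u$. Then $\ell_{i+1}(c,u')$ and $e_i(c,u-1)$ are selected. By (7),
$$c\le f_i(c,u')\le f_i(c,u-1)\le c-1,$$
a contradiction. So $u_i\le u_{i+1}$. □

*Proof of Theorem 1.2, parts (1)–(3).* Lemmas 1 and 6 give a polynomial-time reduction from counter instances to pyramids with lengths
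$$7,\qquad14k+3,\qquad14k+4.$$
All numbers are polynomially bounded, and $p_{\max}=14k+4$. This proves (2). Starting from Clique proves (1). It also proves (3), since under ETH Clique has no $f(k)m^{o(k)}$-time algorithm [3]. □

The short items have the same relative order in $A$ and $B$, and so do the long items. Hence the job windows of these pyramids form just two nested chains. One chain corresponds to the pseudo-polynomial case $A=B$.

**Corollary 1.** Consider makespan minimization on two identical machines, where job $j$ has release time $r_{ij}$ on machine $i$. This problem is polynomially solvable with two distinct processing times. With three, statements (1)–(3) of Theorem 1.2 hold for it.

*Proof.* Given a bound $M$, put $r_j=\min(r_{1j},M)$ and $q_j=\min(r_{2j},M)$. Add a job $0$ of an existing length with $r_0=q_0=M$. All windows contain $M$, so $\tau=1$.

A schedule of makespan $2M+p_0$ starts job $0$ at time $M$. Its earlier part is a schedule for machine 1 that ends by $M$. Its later part, read backwards, is such a schedule for machine 2. The correspondence is reversible. Theorem 1.1 and binary search give the algorithm. Every pyramid from Lemma 1 arises in this way, which gives the hardness. □

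### 4.4 The exponent is optimal

Write $\Delta=p_{\max}$. We use a standard equal-sum exchange; exchanges of this kind also underlie [12].

Any two lists of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty sublists of equal sum. To see this, let $U_0,\dots,U_\Delta$ and $V_0,\dots,V_\Delta$ be their partial sums, with $U_\Delta\le V_\Delta$. Subtract each $U_i$ from the least $V_h\ge U_i$. These $\Delta+1$ differences lie in $\{0,\dots,\Delta-1\}$, so two coincide and give the sublists.

**Lemma 7.** Feasibility of a splitting instance with $w\le n$ items can be decided in time $n^{O(\Delta)}$.

*Proof.* Choose a feasible $X$, if one exists, that maximizes $\sum_{j\in X}p_j\,\mathrm{pos}_A(j)$, where $\mathrm{pos}_A(j)$ is the position of $j$ in $A$. For the prefixes $A^i$ and $B^h$ with $i$ and $h$ items, put
$$E^+=(A^i\setminus B^h)\cap X,\qquad E^-=(B^h\setminus A^i)\setminus X.$$
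If both sets have at least $\Delta$ items, exchange subsets of equal length between them. This moves selected length later in $A$ and earlier in $B$. It preserves feasibility and increases the maximized sum. Hence $\min(|E^+|,|E^-|)<\Delta$.

Increasing $i$ raises $|E^+|-|E^-|$ by 0 or 1, and increasing $h$ lowers it by 0 or 1. Starting at $(0,0)$, increase $i$ when this difference is 0 and $i<w$, and increase $h$ otherwise. If $h=w$ then $E^+=\emptyset$, and if $i=w$ then $E^-=\emptyset$. So the walk reaches $(w,w)$ with the difference always in $\{0,1\}$. Along it, $|E^+|,|E^-|\le\Delta$.

Use a dynamic program on the states $(i,h,E^+,E^-,x(A^i\cap B^h))$ with $|E^+|,|E^-|\le\Delta$. A transition extends one prefix by one item. If this item is in neither prefix yet, we decide whether to select it. Otherwise its status is read from the state. A state determines $x(A^i)$ and $x(B^h)$, so the bounds can be checked. Every complete path defines a feasible set, and the walk above gives such a path. There are $n^{O(\Delta)}$ states. □

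For $\tau=1$, Section 3.1 makes $O(n\Delta)$ guesses and leaves at most two segments. By Lemma 2 and Observation 1, choosing the movable jobs of the first segment is a splitting instance. Its order $A$ is by non-increasing release time, and its order $B$ is by non-decreasing deadline. By Property 1, at most $\Delta$ values of $T$ need testing. This completes the proof of Theorem 1.2. □

## 5 Additive approximation

The idea is to make every incorrect choice lose a little processing time, and then to accumulate these losses by repetition.

*Proof of Theorem 1.3.* Take an instance of Exact Cover by 3-Sets [6] in which every element belongs to some triple.

**The graph.** Build a bipartite graph with a left and a right copy of every element. For each triple, add a 6-cycle whose edges have weight 1. Match its three left vertices to the right copies of the triple's elements, and its three right vertices to their left copies, by edges of weight 2.

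Call an edge set *exact* if it has weight exactly 2 at every vertex. For each triple, an exact set contains either the whole cycle or all six attached edges. So an exact set exists if and only if an exact cover does.

**The splitting instance.** Number the vertices on each side $1,\dots,m$. Let $\omega_e$ be the weight of edge $e$, and put
$$C=m\sum_e\omega_e,\qquad L=\lceil4C/\varepsilon\rceil.$$
Give the edge $e$ from left vertex $u$ to right vertex $v$ the length $\omega_e(L+v-u)$. Every edge set $F$ then has length $L\omega(F)+\delta(F)$, where
$$\delta(F)=\sum_{e=(u,v)\in F}\omega_e(v-u),\qquad|\delta(F)|<C.$$

Take $L$ copies of the edge set as items. Both orders list the copies successively. Within a copy, $A$ sorts by left endpoint and $B$ by right endpoint. Let $A_{i,t}$ and $B_{i,t}$ be the prefixes that end with the edges at vertex $t$ in copy $i$. Require
$$x(A_{i,t})\le2L((i-1)m+t)+C,\qquad x(B_{i,t})\ge2L((i-1)m+t)-C.$$
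This instance is proper, since every vertex has incident weight at least 2 and a whole copy has length more than $2mL$.

**If an exact set $F$ exists,** then $\delta(F)=0$. Selecting $F$ in every copy is feasible, so $OPT=T_0$ in Lemma 1.

**If no exact set exists,** we claim that $OPT>T_0+L-3C$. Suppose instead that some $X$ has $\alpha+\beta\le L-3C$. Let $o_i$ be the selected length in the first $i$ copies minus $2Lmi$. Then $o_0=0$ and
$$-C-\beta\le o_i\le C+\alpha.$$

Fix a copy $i$. Let $P_t$ and $Q_t$ be its selected weights at the first $t$ left and right vertices, respectively. The bounds give
$$L(P_t-2t)<3C+\alpha+\beta\le L,\qquad L(2t-Q_t)<3C+\alpha+\beta\le L.$$
Hence $P_t\le2t\le Q_t$ for all $t$, and $P_m=Q_m=2m$. Therefore
$$o_i-o_{i-1}=\sum_{e=(u,v)\text{ selected in copy }i}\omega_e(v-u)=\sum_{t=1}^m(P_t-Q_t).$$
Every term of the last sum is non-positive. If all were zero, the selected edges would form an exact set. So $o_i-o_{i-1}\le-1$ for every $i$. This gives $o_L\le-L<-C-\beta$, a contradiction.

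Finally, $p_{\max}\le2(L+m)$, so
$$(1/2-\varepsilon)p_{\max}\le L+m-2\varepsilon L<L-3C.$$
An algorithm with the stated error would distinguish the two cases. All numbers are polynomially bounded. □

## 6 Random instances

The experiments in [15] indicate that emerging jobs form a vanishing fraction of a random instance. For the kernel number, a constant bound can be proved under the usual generator [2].

**Observation 2.** If all release and delivery times are independent and uniform on $\{1,\dots,H\}$, then $\mathbb E[\tau]\le4$, whatever the processing times.

*Proof.* Put $a_j=H-r_j$, $b_j=H-q_j$ and $\mu=\min_j(a_j+b_j)$. Since $OPT\ge2H-\mu+1$, the window of any set containing $j$ contains $[H-a_j,\,H-\mu+b_j]$. This interval contains $H$ if $b_j\ge\mu$, and contains $H-\mu$ if $a_j\ge\mu$. Hence
$$\tau\le2+\#\{j:\max(a_j,b_j)<\mu\}.$$

Let $F$ be the distribution function of $\max(a_j,b_j)$. For integers $0\le s<H$,
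$$\Pr(a_j+b_j\le s)=\frac{(s+1)(s+2)}{2H^2}\ge\frac{F(s)}2.$$
The variable $F(\max(a_j,b_j))$ stochastically dominates a uniform variable on $[0,1]$. So a given job is counted with probability at most $\int_0^1(1-u/2)^{n-1}\,du\le2/n$. □

## 7 Conclusion

The exponential part of the running time can be charged to the kernels when there are two processing times. With three it cannot, unless P = NP: distributing emerging jobs around one urgent job is already strongly NP-hard. Under ETH, it even forces $p_{\max}$ into the exponent of $n$.

Two questions remain open. Is the case of two processing times fixed-parameter tractable in $\tau$? And where, between $p_{\max}/2$ and $p_{\max}$, lies the best additive error achievable for pyramids in polynomial time?
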